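\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\cro}{\ast_c}
\newcommand{\rp}[1]{\ensuremath{(\mathrm{r}#1)}}
\newcommand{\bp}[1]{\ensuremath{({\preceq}#1)}}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\begin{document}

\title{Reckless choice revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In choice revision an agent receives a set of sentences and may accept only some of them. The operations axiomatized by Zhang are cautious, and he left the modelling of reckless ones open. We treat the agent who handles every consistent input as in ordinary multiple revision. We require closed and consistent outcomes and retain three laws of the cautious theory: rejected sentences have no influence, added conjunctions have no influence, and two inputs with the same outcome give that outcome when pooled. For finite inputs, in any propositional language, we prove that these postulates characterize the operations that settle all conflicts by a single believability relation on sentences which is almost linear, in a sense that we specify exactly. One further law of the cautious theory makes the relation linear. This gives a finite axiomatization of the greedy rule of prioritized reasoning when the priority order is not given, provided that weaker sentences precede stronger ones. Without that proviso, no postulates mentioning boundedly many inputs suffice in general. Finally, if the language has infinitely many non-equivalent sentences, no operation satisfies the postulates for all countable inputs.

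\textbf{Keywords}: choice revision, non-prioritized multiple revision, believability relation, preferred subtheories, representation theorem, impossibility theorem
\end{abstract}

\section{Introduction}

In the AGM theory of belief change \cite{agm}, an agent revises her belief set $K$ by one sentence, and she always accepts it. Choice revision \cite{fuhrmann,falappa} gives up both assumptions. The input is a set $A$ of sentences, possibly inconsistent, and the agent decides which of them will belong to her new belief set $K\cro A$.

Building on descriptor revision \cite{hansson}, Zhang \cite{zhang} characterized a class of such operations by five postulates and showed how to construct them from relations of comparative believability. His agent is extremely cautious. She revises by a single element of the input, and if she already believes one element she ignores all the others, even when there is no conflict. Zhang closed with three problems: to model and axiomatize more reckless variants, to relate choice revision to AGM revision on singletons, and to allow infinite inputs. We address all three for the fully reckless agent, who accepts every consistent input in its entirety.

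Such an agent still has to choose when the input is inconsistent, and there seem to be many ways to do so. She might count sentences, add up weights, compare the plausibility of the consistent subsets, or let her priorities depend on what else she has been told. Our main result is that three laws which she can take over from the cautious agent leave only one form of solution. There must be a fixed believability relation on sentences such that an input sentence is rejected exactly when it is refuted by accepted sentences that are more believable. None of the postulates mentions a comparison between sentences. Nevertheless the relation is complete, it respects logical strength, and it can have a cycle of length three only if one of the three sentences lies logically between the other two. A fourth law of the cautious theory removes these cycles. The agent then goes through the input in order of believability and accepts each sentence that she consistently can.

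This greedy rule is well known. It is the linearly ordered case of the preferred subtheories of Rescher \cite{rescher} and Brewka \cite{brewka}, and it underlies Nebel's linear base revision \cite{nebel}. In that tradition, and in prioritized merging \cite{ddl}, the priorities are part of the data. Liberatore \cite{liberatore} studies how to recover priorities from given examples of merging, and Haret and Wallner \cite{haret} obtain a revealed priority order in the different setting of preference revision. Andr\'eka, Ryan and Schobbens \cite{ars} derive lexicographic rules for combining arbitrary preference relations from conditions in the style of Arrow \cite{arrow}, among which independence of irrelevant alternatives is assumed. We assume no ordering of worlds and no such independence condition. What is needed of them is obtained from the Boolean structure of the language. Two of our laws are versions of the conditions $\widehat\alpha$ and $\widehat\gamma$, which Brandt and Harrenstein \cite{bh} showed to characterize self-stable choice functions. Such functions are in general rationalized by a relation on sets, whereas here we obtain a relation on single sentences. Zhang's study of belief bases \cite{zhangbases} allows several input sentences to be added, but it uses selection functions that need not come from any relation. We know of no earlier finite axiomatization of the greedy rule on sets of sentences in which the order is not given.

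Section~\ref{prelim} fixes the notation, and Section~\ref{post} introduces the postulates. Section~\ref{model} contains the modelling and the two representation theorems. Section~\ref{inf} shows that the postulates cannot be extended to countable inputs in a logically infinite language. Section~\ref{concl} concludes. The proofs are collected in the appendix.

\section{Preliminaries}\label{prelim}

The language $\mathcal L$ is built by the truth-functional connectives from a set of variables of any cardinality. As in \cite{zhang}, $\cn$ is a supraclassical and compact consequence operation with the deduction property, and $A\vdash\varphi$ means $\varphi\in\cn(A)$. Consistency and equivalence always refer to $\cn$. We call $\mathcal L$ \emph{logically infinite} if it has infinitely many pairwise non-equivalent sentences. The conjunction of a finite set $A$ is $\&A$, with $\&\emptyset=\top$. A \emph{kernel} is a minimal inconsistent set. A sentence $\psi$ lies \emph{between} $\varphi$ and $\chi$ if $\varphi\wedge\chi\vdash\psi$ and $\psi\vdash\varphi\vee\chi$.

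A belief set is a set closed under $\cn$, and $K$ is a fixed consistent belief set. A \emph{choice revision} assigns a set $K\cro A\subseteq\mathcal L$ to each input $A\subseteq\mathcal L$. Inputs are finite unless we say otherwise. We write
\[ s(A)=A\cap(K\cro A). \]
The members of $s(A)$ are \emph{accepted} from $A$, and the other members of $A$ are \emph{rejected} from $A$.

We call a choice revision \emph{cautious} if it satisfies the five postulates of \cite{zhang}:
\begin{enumerate}
\item[] $\cn(K\cro A)=K\cro A$. (\textbf{closure})
\item[] $K\cro A=K$ or $s(A)\neq\emptyset$. (\textbf{relative success})
\item[] If $A$ meets $K\cro B$, then $s(A)\neq\emptyset$. (\textbf{regularity})
\item[] If $A$ meets $K$, then $K\cro A=K$. (\textbf{confirmation})
\item[] If $A$ meets $K\cro B$ and $B$ meets $K\cro A$, then $K\cro A=K\cro B$. (\textbf{reciprocity})
\end{enumerate}
By \cite[Observations 3--5]{zhang}, a cautious operation also satisfies:
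\begin{enumerate}
\item[] If $B\subseteq A$ and $B$ meets $K\cro A$, then $K\cro B=K\cro A$. (\textbf{cautiousness})
\item[] $K\cro(A\cup B)$ equals $K\cro A$ or $K\cro B$. (\textbf{dichotomy})
\item[] If $A_i$ meets $K\cro A_{i+1}$ for all $i$ modulo $n$, then all the $K\cro A_i$ are equal. (\textbf{strong reciprocity})
\end{enumerate}

\section{Postulates for reckless choice revision}\label{post}

\subsection{Postulates retained from the cautious theory}

We begin with five postulates that do not say how much of an input should be accepted.
\begin{enumerate}
\item[] \rp1 $\cn(K\cro A)=K\cro A$. (\textbf{closure})
\item[] \rp2 $K\cro A$ is consistent. (\textbf{strong consistency})
\item[] \rp3 If $s(A)\subseteq B\subseteq A$, then $K\cro B=K\cro A$. (\textbf{rejection irrelevance})
\item[] \rp4 If $A\subseteq B$ and each member of $B$ is equivalent to a conjunction of one or more members of $A$, then $K\cro B=K\cro A$. (\textbf{conjunction irrelevance})
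\item[] \rp5 If $K\cro A=K\cro B$, then $K\cro(A\cup B)=K\cro A$. (\textbf{agreement})
\end{enumerate}
By \rp3, the agent would have reached the same beliefs had she never heard some of the sentences that she rejects. By \rp4, an agent who is told $\varphi$ and is told $\psi$ learns nothing from being told $\varphi\wedge\psi$ as well. This postulate also allows us to replace input sentences by equivalent ones, since both versions of the input can be compared with their union. By \rp5, two reports that separately lead to the same beliefs do so jointly. Postulate \rp2 is the consistency postulate of \cite{zhang} without its exception for inputs that consist of contradictions. Our agent rejects those.

\subsection{Postulates of recklessness}

The departure from the cautious theory consists of two postulates. Both concern consistent inputs only, and both are familiar from prioritized multiple revision.
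\begin{enumerate}
\item[] \rp6 If $A$ is consistent, then $A\subseteq K\cro A$. (\textbf{package success})
\item[] \rp7 If $A$ is consistent and $\cn(A)=\cn(B)$, then $K\cro A=K\cro B$. (\textbf{package extensionality})
\end{enumerate}
We call a choice revision \emph{reckless} if it satisfies \rp1 through \rp7. For a consistent $\varphi\notin K$, a reckless agent accepts $\varphi$ from $\{\top,\varphi\}$ and a cautious agent does not. We shall also use one supplementary postulate.
\begin{enumerate}
\item[] \rp8 There are no kernels $C_0,C_1,C_2$ and sentences $\varphi_0,\varphi_1,\varphi_2$ such that, for all $i$ modulo $3$, $\varphi_i$ is accepted from $C_i$ and $\varphi_{i+1}$ is rejected from $C_i$. (\textbf{no triangle})
\end{enumerate}

\begin{OBS}\label{retained}
Every cautious choice revision satisfies \rp1, \rp3, \rp4, \rp5 and \rp8.
\end{OBS}

The retained postulates carry the effect of \rp6 and \rp7 over to inconsistent inputs. The first steps are the following properties.
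\begin{enumerate}
\item[] If $\varphi$ is rejected from $A$, then $s(A)\vdash\neg\varphi$. (\textbf{maximality})
\item[] If $B\subseteq\cn(s(A))$, then $K\cro(A\cup B)=K\cro A$. (\textbf{cumulativity})
\item[] If $A$ and $B$ are finite and $s(A)\cup B$ is consistent, then $s(A\cup B)=s(A)\cup B$. (\textbf{preservation})
\end{enumerate}

\begin{OBS}\label{derived}
The following hold whether the inputs are all finite sets or all countable sets.
\begin{enumerate}
\item \rp3 and \rp6 imply maximality.
\item \rp2, \rp3, \rp5 and \rp7 imply cumulativity.
\item \rp1--\rp4, \rp6 and cumulativity imply preservation.
\end{enumerate}
\end{OBS}

\section{A modelling based on believability relations}\label{model}

\subsection{Postulates on believability relations}

As in \cite{zhangbel,zhang}, $\varphi\preceq\psi$ means that $\varphi$ is at least as believable as $\psi$. The strict part of $\preceq$ is $\prec$.

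\begin{DEF}
A relation $\preceq$ on $\mathcal L$ is an \emph{almost linear believability relation} if it satisfies:
\begin{enumerate}
\item[] \bp1 $\varphi\preceq\psi$ or $\psi\preceq\varphi$. (\textbf{completeness})
\item[] \bp2 If $\varphi\preceq\psi$ and $\psi\preceq\varphi$, then $\varphi$ and $\psi$ are equivalent. (\textbf{antisymmetry})
\item[] \bp3 If $\varphi\preceq\psi$, $\varphi\vdash\varphi'$ and $\psi'\vdash\psi$, then $\varphi'\preceq\psi'$. (\textbf{strong counter dominance})
\item[] \bp4 If $\varphi\prec\psi\prec\chi\prec\varphi$, then one of these sentences lies between the other two. (\textbf{three-cycle condition})
\item[] \bp5 If $\varphi\prec\psi\prec\varphi'\prec\psi'\prec\varphi$, then $\varphi\wedge\varphi'\vdash\psi\vee\psi'$ or $\psi\wedge\psi'\vdash\varphi\vee\varphi'$. (\textbf{four-cycle condition})
\end{enumerate}
It is a \emph{linear believability relation} if it is transitive and satisfies \bp1--\bp3.
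\end{DEF}

A linear believability relation is a linear order of the equivalence classes of sentences in which weaker sentences precede stronger ones. Such relations exist because every partial order has a linear extension. They satisfy \bp4 and \bp5 vacuously. Condition \bp3 parallels the requirement in safe contraction that a hierarchy continue up and down the consequence relation \cite{safe}.

\subsection{Construction and representation theorems}

Since $\preceq$ need not be transitive, we define the accepted part of an input by a fixed-point condition, in the manner of stable extensions in argumentation theory \cite{dung}.

\begin{DEF}
A set $S\subseteq A$ is \emph{$\preceq$-stable in $A$} if it is consistent and
\[ \{\psi\in S\mid \psi\prec\varphi\}\vdash\neg\varphi \quad\mbox{for every }\varphi\in A\setminus S. \]
\end{DEF}

\begin{OBS}\label{unique}
If $\preceq$ is almost linear, then every finite set has exactly one $\preceq$-stable subset.
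\end{OBS}

When $\preceq$ is linear, the stable subset is the one produced by the greedy rule: examine the members of $A$ from the most to the least believable, and keep each one that is consistent with those already kept.

It remains to say how the accepted sentences are incorporated into $K$. A \emph{basic revision} $\ast$ assigns to each consistent $\varphi$ a consistent belief set $K\ast\varphi$ containing $\varphi$, gives the same value to equivalent sentences, and satisfies
\begin{equation}\label{basic}
\mbox{if } K\ast\varphi=K\ast\psi, \mbox{ then } K\ast(\varphi\wedge\psi)=K\ast\varphi .
\end{equation}
Every revision satisfying the eight AGM postulates is basic on consistent sentences. Indeed, under the hypothesis of (\ref{basic}) the two supplementary postulates give $K\ast(\varphi\wedge\psi)=\cn((K\ast\varphi)\cup\{\psi\})=K\ast\varphi$.

\begin{DEF}
A choice revision $\cro$ is \emph{determined by} $\preceq$ and $\ast$ if for every finite $A$,
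\[ \langle\preceq,\ast \mbox{ to } \cro\rangle\qquad K\cro A=K\ast\&S,\quad\mbox{where $S$ is the $\preceq$-stable subset of $A$.} \]
\end{DEF}

The next two theorems are our main results. Neither restricts the size of the language.

\begin{THE}\label{main}
A choice revision with finite inputs satisfies \rp1 through \rp7 iff it is determined by an almost linear believability relation and a basic revision.
\end{THE}

\begin{THE}\label{linear}
A choice revision with finite inputs satisfies \rp1 through \rp8 iff it is determined by a linear believability relation and a basic revision.
\end{THE}

The two classes can differ. Take classical logic with the two variables $p$ and $q$, and put propositions with more models before those with fewer. Among those with two models put $p$, $q$ and $\neg p$ first, with $p\prec q\prec\neg p\prec p$, and break all other ties linearly. This is the only cycle, and $q$ lies between $p$ and $\neg p$, so the relation is almost linear. An operation determined by it rejects $q$ from $\{p,q,\neg(p\wedge q)\}$, rejects $\neg p$ from $\{q,\neg p,\neg(q\wedge\neg p)\}$, and rejects $p$ from $\{\neg p,p\}$. So it violates \rp8.

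Zhang found that for cautious operations, excluding cycles of length two excludes cycles of every length. Theorem~\ref{linear} is a counterpart of this for reckless operations, and it depends on conjunction irrelevance. Call $\cro$ \emph{greedy} if $K\cro A=\cn(S)$, where $S$ is obtained by the greedy rule from some fixed linear order of $\mathcal L$ that need not respect logical strength.

\begin{OBS}\label{nofinite}
In classical logic with infinitely many variables, there is for every $n\geq3$ a choice revision that is not greedy but agrees, on any $n-1$ inputs, with some greedy operation.
\end{OBS}

So this wider class cannot be characterized by postulates that each constrain the outcomes of at most a fixed number of inputs. By comparison, each of \rp1 through \rp8 concerns at most three inputs.

\subsection{More properties of reckless choice revision}

The believability relation can be read off from the operation, except among sentences that are never rejected. It can also be tied to a given ranking of sentences. By a \emph{ranking} we mean a complete and transitive relation $\leq$, with strict part $<$, such that $\varphi\vdash\psi$ implies $\psi\leq\varphi$.

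\begin{OBS}\label{ident}
Let $\cro$ be reckless.
\begin{enumerate}
\item If $\varphi$ is rejected from some input, then all almost linear relations that determine $\cro$ compare $\varphi$ with any given $\psi$ in the same way.
\item Let $\leq$ be a ranking. The relation in Theorem~\ref{main} (or, given \rp8, in Theorem~\ref{linear}) can be chosen so that $\varphi<\psi$ implies $\varphi\prec\psi$ iff no sentence $\varphi$ is rejected from a kernel containing some $\psi$ with $\varphi<\psi$.
\end{enumerate}
\end{OBS}

The second item applies, for example, to the ranking that puts $K$ before all other sentences, and to the quasi-linear believability relations of \cite{zhangbel,zhang}.

For reckless operations, the question about AGM revision has a simple answer. The revision $\ast$ is the restriction of $\cro$ to consistent singletons, and the theorems place no joint condition on $\ast$ and $\preceq$. Hence every AGM revision of $K$ by consistent sentences extends to a reckless choice revision, and any almost linear relation can be used for this. Cautious operations have reckless counterparts as well.

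\begin{OBS}\label{companion}
Let $\cro'$ be cautious. Suppose that it accepts something from every non-empty input, and that $K\cro'A$ is consistent whenever $A$ has a consistent member. Then some $\cro$ satisfying \rp1 through \rp8 agrees with $\cro'$ on consistent singletons and accepts from each input all the consistent sentences that $\cro'$ accepts from it.
\end{OBS}

\section{Reckless choice revision with infinite inputs}\label{inf}

All our postulates make sense for infinite inputs, and the greedy rule can be run along any well-ordering. In a logically infinite language, however, no well-ordering puts weaker sentences before stronger ones. The next theorem shows that changing the modelling cannot remove this obstacle.

\begin{THE}\label{impossible}
Let $\mathcal L$ be logically infinite. No choice revision defined on all countable inputs satisfies \rp1--\rp4, \rp6 and cumulativity. In particular, none satisfies \rp1 through \rp7.
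\end{THE}

The hypothesis on $\mathcal L$ is necessary, since otherwise every input can be replaced by a finite set of representatives and Theorem~\ref{main} supplies operations. Each of the four central postulates is also needed for the contradiction.

\begin{OBS}\label{tight}
In any language, if one of \rp3, \rp4, \rp5 and \rp6 is removed from \rp1 through \rp7, then the remaining six postulates are satisfied by a choice revision defined on all subsets of $\mathcal L$.
\end{OBS}

\section{Conclusion and future work}\label{concl}

We have kept a part of Zhang's theory that does not express caution and added the usual treatment of consistent inputs. For finite inputs, this forces the agent to settle every conflict by one almost linear believability relation (Theorem~\ref{main}), and one more postulate yields the greedy rule (Theorem~\ref{linear}). Believability thus governs both extremes of choice revision. The cautious agent stops after the most believable input sentence, and the reckless agent continues to the last. For countable inputs in a logically infinite language, the postulates are inconsistent (Theorem~\ref{impossible}).

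Three questions remain. We have not treated degrees of recklessness between the two extremes. We have not characterized the operations obtained by weakening agreement to cumulativity, for which a relation on sets of sentences may be the right tool. Lastly, our proof makes essential use of Boolean connectives, and we do not know in which weaker logics the postulates still force a relation on sentences.

\section*{Appendix: Proofs}

\paragraph{Proof for Observation \ref{retained}.}
Postulate \rp1 is closure, and \rp5 follows from dichotomy.

For \rp3, let $s(A)\subseteq B\subseteq A$. If $s(A)\neq\emptyset$, apply cautiousness. Otherwise $A$ does not meet $K\cro B$, by regularity. So $s(B)=\emptyset$, and both outcomes are $K$.

For \rp4, note that a belief set meets $A$ iff it meets $B$. If one of the two outcomes meets these sets, then by regularity both do, and reciprocity applies. Otherwise both outcomes are $K$.

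In a violation of \rp8, $\varphi_{i+1}\in C_i\cap(K\cro C_{i+1})$ for all $i$. By strong reciprocity the three outcomes are equal. But $\varphi_1$ belongs to $K\cro C_1$ and not to $K\cro C_0$. \qed

\paragraph{Proof for Observation \ref{derived}.}
\textit{1.} If $\varphi$ is rejected from $A$, then by \rp3 it is rejected from $s(A)\cup\{\varphi\}$. By \rp6 this set is inconsistent.

\textit{2.} The set $s(A)$ is consistent by \rp2. By \rp3 and \rp7, $K\cro A=K\cro s(A)=K\cro(s(A)\cup B)$. Now apply \rp5 to $A$ and $s(A)\cup B$.

\textit{3.} We may assume $B\neq\emptyset$. Let $\psi=\&(s(A)\cup B)$. If $\psi$ were rejected from $A\cup\{\psi\}$, then \rp3 would give $s(A\cup\{\psi\})=s(A)$, and maximality would give $s(A)\vdash\neg\psi$, contrary to the hypothesis. So $\psi$ is accepted. By cumulativity and \rp4,
\[ K\cro(A\cup\{\psi\})=K\cro(A\cup\{\psi\}\cup B)=K\cro(A\cup B). \]
Hence $s(A)\cup B\subseteq K\cro(A\cup B)$ by \rp1. The other members of $A$ are refuted by $s(A)$, so they are rejected by \rp2. \qed

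\paragraph{Proof for Observation \ref{unique}.}
A \emph{trace} of the finite set $A$ is a set $U\subseteq A$ such that $U\cup\{\neg\varphi\mid\varphi\in A\setminus U\}$ is consistent. Every consistent subset of $A$ is included in a trace. For distinct traces $U$ and $V$, say that $U$ \emph{beats} $V$ if some $\varphi\in U\setminus V$, called a witness, has $\varphi\prec\psi$ for all $\psi\in V\setminus U$. Clearly $U$ and $V$ cannot beat each other.

\emph{One of them beats the other.} A member of $U\setminus V$ and a member of $V\setminus U$ are never equivalent, so one strictly precedes the other. If neither trace beats the other, each member of either difference is preceded by a member of the other difference. So there is a $\prec$-cycle alternating between them. Take a shortest one, beginning $\varphi\prec\psi\prec\varphi'\prec\psi'$. We must have $\psi'\prec\varphi$, for otherwise $\psi$ and $\varphi'$ could be left out. Since $U$ and $V$ are traces, both $\varphi\wedge\varphi'\wedge\neg\psi\wedge\neg\psi'$ and $\psi\wedge\psi'\wedge\neg\varphi\wedge\neg\varphi'$ are consistent. This contradicts \bp5.

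\emph{Beating has no cycle of length three.} Suppose that $U_i$ beats $U_{i+1}$ with witness $\varphi_i$, for $i$ modulo $3$. Call $i$ \emph{wide} if $\varphi_i\in U_{i+2}$. If $i$ is wide, then $\varphi_i\in U_{i+2}\setminus U_{i+1}$, so $\varphi_{i+1}\prec\varphi_i$. If $i+1$ is not wide, then $\varphi_{i+1}\in U_{i+1}\setminus U_i$, so $\varphi_i\prec\varphi_{i+1}$. Hence all indices are wide or none is, and in both cases the witnesses form a cycle. If none is wide, $U_i$ contains $\varphi_i$ and neither of the other witnesses. If all are wide, $U_{i+1}$ contains the other two witnesses and not $\varphi_i$. In both cases no witness lies between the other two, contrary to \bp4.

So beating is a strict linear order, and some trace $S$ beats all the others. Let $\varphi\in A\setminus S$, and suppose that $\{\psi\in S\mid\psi\prec\varphi\}\cup\{\varphi\}$ is included in a trace $V$. A witness for $S$ against $V$ belongs to $S\setminus V$ and precedes $\varphi$, which contradicts the choice of $V$. Thus $S$ is stable.

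Any stable set $T$ is a maximal consistent subset of $A$, and so a trace. If $T\neq S$, let $\varphi\in S\setminus T$ be a witness for $S$ against $T$. All members of $T$ that precede $\varphi$ belong to $S$, so they do not refute $\varphi$. This contradicts the stability of $T$. \qed

\medskip
The following lemma is the core of both representation theorems.

\begin{LEM}\label{core}
Let $\cro$ be reckless, and let $\mathcal L_0$ consist of the truth-functional combinations of finitely many sentences. There is an almost linear believability relation $\preceq$ on $\mathcal L_0$ such that $s(A)$ is $\preceq$-stable in $A$ for every finite $A\subseteq\mathcal L_0$. If \rp8 holds, the relation can be taken to be linear.
\end{LEM}

\paragraph{Proof for Lemma \ref{core}.}
By \rp1 and \rp4 we may identify equivalent sentences. The sentences of $\mathcal L_0$ then become the subsets $a,b,\dots$ of a finite non-empty set $W$, and an input is a family of such subsets. Put $c(A)=\bigcap s(A)$, where the empty intersection is $W$. We use four facts.
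\begin{enumerate}
\item[(F1)] $c(A)\neq\emptyset$. Accepted members of $A$ include $c(A)$, and rejected members are disjoint from it.
\item[(F2)] Deleting rejected members does not change $c(A)$. If $a$ is an intersection of members of $A$, then $c(A\cup\{a\})=c(A)$.
\item[(F3)] If $c(A)\cap\bigcap B\neq\emptyset$, then $c(A\cup B)=c(A)\cap\bigcap B$.
\item[(F4)] If $c(A)=c(B)$, then $c(A\cup B)=c(A)$.
\end{enumerate}
Here (F1) is \rp2 with maximality, and (F3) is preservation. Fact (F2) follows from \rp3, \rp4 and \rp1, or from (F3) when $a=W$. For (F4), \rp3 and \rp7 give $K\cro A=K\cro B$, so \rp5 gives $s(A\cup B)=s(A)\cup s(B)$.

Say that $x\in W$ \emph{wins} $A$ if $c(A)=\{x\}$. By (F3), a winner remains the winner when sets containing it are added. We use this without further mention. Let $\bar x=W\setminus\{x\}$. For non-empty $e\subseteq W$ put
\[ G(e)=\{\bar x\mid x\notin e\}, \]
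so that $\bigcap G(e)=e$. We write $G(u)$ and $G(u,v)$ for $G(\{u\})$ and $G(\{u,v\})$. By (F1), if $\bar x$ is rejected from $A$, then $x$ wins $A$.

Call $b\subseteq W$ \emph{defeasible} if it is rejected from some family of subsets of $W$, and \emph{firm} otherwise. The set $W$ is firm. Our plan is to use $G(e)$ to confine the outcome to $e$. Since members of $G(e)$ may themselves be rejected, we first show when this works.

\medskip\noindent
\emph{Step 1. If $b$ is defeasible and $u\notin b$, then $u$ wins $G(u)\cup\{b\}$.}

Let $b$ be rejected from $A$, and take $t\in c(A)$, so that $t\notin b$. By (F2) and (F3), $t$ wins $s(A)\cup\{b\}\cup G(t)$. The members of $s(A)$ contain $t$, so they are intersections of members of $G(t)$. By (F2), $t$ wins $G(t)\cup\{b\}$.

Now let $H=G(W\setminus b)\cup\{b\}$. If some $\bar x$ with $x\in b$ were rejected from $H$, then $x$ would win $H$. It would then also win $H\cup\{\bar y\mid y\notin b,\ y\neq t\}=G(t)\cup\{b\}$, although $x\neq t$. So all of $G(W\setminus b)$ is accepted from $H$, and $c(H)=W\setminus b$. By (F3), $u$ wins $H\cup G(u)=G(u)\cup\{b\}$.

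\medskip\noindent
\emph{Step 2. If $u\in e$ and each member of $A$ contains $u$ or is defeasible, then $c(A\cup G(e))\subseteq e$.}

The point $u$ wins $G(u)$. It also wins $G(u)\cup\{a\}$ for every $a\in A$, by Step~1 if $u\notin a$. By (F4), $u$ wins $A\cup G(u)$. If some $\bar x$ with $x\notin e$ were rejected from $A\cup G(e)$, then $x$ would win that input. After adding the sets $\bar y$ with $y\in e\setminus\{u\}$, it would win $A\cup G(u)$, a contradiction. So all of $G(e)$ is accepted.

\medskip\noindent
\emph{Step 3. Definition of the relation.}

Call two sets \emph{incomparable} if neither includes the other. For incomparable $a$ and $b$ put
\[ T(a,b)=\{a,b\}\cup\{\bar x\mid x\in a\cap b\}. \]
This is a kernel. Suppose that one of the two sets, say $b$, is defeasible. Apply Step~2 with $e=W\setminus(a\cap b)$ and any $u\in a\setminus b$. It shows that all the sets $\bar x$ with $x\in a\cap b$ are accepted from $T(a,b)$. By (F1), exactly one of $a$ and $b$ is accepted.

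Fix a strict linear order $\lhd$ of the subsets of $W$ in which every set precedes its proper subsets. For distinct $a$ and $b$ define $\prec$ as follows.
\begin{itemize}
\item If $a$ and $b$ are comparable, or both are firm, then $a\prec b$ iff $a\lhd b$.
\item Otherwise $a\prec b$ iff $a$ is accepted from $T(a,b)$.
\end{itemize}
Let $a\preceq b$ mean that $a\prec b$ or $a=b$. Then \bp1 and \bp2 hold. In the second case, $a\prec b$ gives $c(T(a,b))=a\setminus b$. So (F3) yields:
\begin{enumerate}
\item[(D)] If $a\prec b$, the two sets are not both firm, $u\in a\setminus b$ and $v\in b\setminus a$, then $u$ wins $\{a,b\}\cup G(u,v)$.
\end{enumerate}

\noindent
\emph{Step 4. $s(A)$ is stable in $A$.}

Let $b$ be rejected from $A$, and let $v\in b$. We must find $a\in s(A)$ with $a\prec b$ and $v\notin a$. Choose $u\in c(A)$, and let $P=\{a\in s(A)\mid v\notin a\}$. By (F1), $P\neq\emptyset$ and $u\notin b$. Suppose that $b\prec a$ for all $a\in P$. By (D), $v$ wins $\{a,b\}\cup G(u,v)$ for each $a\in P$. By (F4), $v$ wins $P\cup\{b\}\cup G(u,v)$, and therefore also $s(A)\cup\{b\}\cup G(u,v)$. But $u$ wins this last input by (F2) and (F3), a contradiction.

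\medskip\noindent
\emph{Step 5. Every $\prec$-cycle consists of defeasible sets.}

Let $b'\subseteq b$ with $b$ defeasible, and take $u\notin b$. The set $b'$ is an intersection of members of $G(u)\cup\{b\}$. By Step~1 and (F2), $u$ wins $G(u)\cup\{b,b'\}$. So subsets of defeasible sets are defeasible.

Now let $a$ be firm and $b$ defeasible. If they are comparable, then $a\supsetneq b$. If not, $a$ is accepted from $T(a,b)$. In both cases $a\prec b$. Since $\prec$ agrees with $\lhd$ on firm sets, no cycle contains a firm set. In particular, (D) applies to members of cycles.

\medskip\noindent
\emph{Step 6. The members of a three-cycle are pairwise incomparable, and \bp3 holds.}

Suppose that $a\prec a'\prec b\prec a$ with $a\supsetneq a'$. Since $a'\prec b$, there is $u\in a'\setminus b$. Since $b\prec a$, there is $v\in b\setminus a$. By (D), $u$ wins $\{a',b\}\cup G(u,v)$, and so it wins $\{a,a',b\}\cup G(u,v)$. Neither $u$ nor $v$ is in $a\setminus a'$, so $a'$ is the intersection of $a$ with some members of $G(u,v)$. By (F2), $u$ wins $\{a,b\}\cup G(u,v)$. But $b\prec a$, so by (D) $v$ wins this input. This contradiction proves the first claim.

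Let $a\preceq b$. If $a\subseteq a'$ and $b\prec a'$, then the three sets are distinct and $a'\prec a\prec b\prec a'$. If $b'\subseteq b$ and $b'\prec a$, then the three sets are distinct and $a\prec b\prec b'\prec a$. Both cycles have just been excluded. So we may weaken the left side of $a\preceq b$ and then strengthen the right side, which is \bp3.

\medskip\noindent
\emph{Step 7. \bp4 holds.}

The argument uses a Condorcet triple, as in proofs of Arrow's theorem. Suppose that $a_0\prec a_1\prec a_2\prec a_0$ and that none of these sets lies between the other two. We claim that there are points $x_0,x_1,x_2$ such that either
\begin{enumerate}
\item[(i)] each $x_i$ belongs to $a_i$ and to neither of the other sets, or
\item[(ii)] each $x_i$ belongs to both of the other sets and not to $a_i$.
\end{enumerate}
Otherwise some $a_i$ is included in the union of the other two sets, and some $a_j$ includes the intersection of the other two. If $i=j$, then $a_i$ lies between the other two. If $i\neq j$ and $k$ is the third index, then $a_i\subseteq a_j\cup(a_i\cap a_k)\subseteq a_j$, contrary to Step~6. This proves the claim.

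Let $A=\{a_0,a_1,a_2\}$ and $e=\{x_0,x_1,x_2\}$. By Steps~5 and~2, $c(A\cup G(e))\subseteq e$. Any two points of $e$ are separated by a member of $A$, so by (F1) one point wins. By cyclic symmetry we may assume that it is $x_0$. Then $x_0$ also wins $A\cup G(x_0,x_1)$ and $A\cup G(x_0,x_2)$.

In case (i), deleting the rejected set $a_1$ shows that $x_0$ wins $\{a_2,a_0\}\cup G(x_0,x_2)$. But $a_2\prec a_0$, so by (D) $x_2$ wins it. In case (ii), $a_0\prec a_1$ and (D) show that $x_1$ wins $\{a_0,a_1\}\cup G(x_0,x_1)$. As $x_1\in a_2$, it wins $A\cup G(x_0,x_1)$. Both cases are contradictory.

\medskip\noindent
\emph{Step 8. \bp5 holds.}

Suppose that $a\prec b\prec a'\prec b'\prec a$, that $u\in(a\cap a')\setminus(b\cup b')$, and that $v\in(b\cap b')\setminus(a\cup a')$. Write $G$ for $G(u,v)$. By (D), $u$ wins $\{a,b\}\cup G$ and $\{a',b'\}\cup G$, while $v$ wins $\{b,a'\}\cup G$ and $\{b',a\}\cup G$. By (F4), both points win $\{a,a',b,b'\}\cup G$, which is impossible.

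\medskip
Thus $\preceq$ is almost linear. Finally, assume \rp8. By Steps~5 and~6, a cycle $a_0\prec a_1\prec a_2\prec a_0$ would consist of pairwise incomparable defeasible sets. The kernels $T(a_i,a_{i+1})$ would then violate \rp8. So there is no three-cycle, and $\preceq$ is transitive by \bp1 and \bp2. \qed

\paragraph{Proof for Theorem \ref{main}.}
\textit{From construction to postulates:} Let $S$ be the stable subset of $A$. Postulates \rp1 and \rp2 hold because $\ast$ is basic. The outcome includes $S$, and $S$ refutes the other members of $A$. So $s(A)=S$. A consistent set is its own stable subset, which gives \rp6 and \rp7. If $S\subseteq B\subseteq A$, then $S$ is stable in $B$, which gives \rp3 by Observation~\ref{unique}.

For \rp4, let $B$ be as in that postulate and put $T=B\cap\cn(S)$. Since $\&T$ is equivalent to $\&S$, it suffices to show that $T$ is stable in $B$. Any $\varphi\in B\setminus T$ is equivalent to a conjunction with a conjunct $\chi\in A\setminus S$. The members of $S$ that precede $\chi$ refute $\chi$, and hence $\varphi$. Each such member $\psi$ precedes $\varphi$, since $\varphi\preceq\psi$ would give $\chi\preceq\psi$ by \bp3.

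For \rp5, let $T$ be the stable subset of $B$, and suppose $K\ast\&S=K\ast\&T$. This belief set includes $S\cup T$, which is therefore consistent. So $S\cup T$ is stable in $A\cup B$, and (\ref{basic}) gives the conclusion.

\textit{From postulates to construction:} For consistent $\varphi$ put $K\ast\varphi=K\cro\{\varphi\}$. By \rp1, \rp2, \rp6 and \rp7, this is a consistent belief set that contains $\varphi$ and depends only on the equivalence class of $\varphi$. If $K\ast\varphi=K\ast\psi$, then $\{\varphi,\psi\}$ is consistent, and \rp7 and \rp5 give $K\ast(\varphi\wedge\psi)=K\cro\{\varphi,\psi\}=K\ast\varphi$. So $\ast$ is basic. By \rp3 and \rp7, $K\cro A=K\ast\&s(A)$.

It remains to find an almost linear relation on all of $\mathcal L$ for which every $s(A)$ is stable in $A$. Regard each statement $\varphi\preceq\psi$ as a propositional variable. Every instance of \bp1--\bp5 is a Boolean condition on finitely many of these variables. For each finite $A$, so is the requirement that $s(A)$ be stable in $A$. Finitely many such conditions involve only finitely many sentences, so by Lemma~\ref{core} they can be satisfied together. By the compactness theorem for propositional logic, all of them can. \qed

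\medskip
We record an immediate consequence of stability and the minimality of kernels. If $\cro$ is determined by $\preceq$, then:
\begin{enumerate}
\item[(K)] If $\varphi$ is rejected from a kernel $C$, then $\psi\prec\varphi$ for every other $\psi\in C$.
\end{enumerate}

\paragraph{Proof for Theorem \ref{linear}.}
\textit{From construction to postulates:} Theorem~\ref{main} gives \rp1 through \rp7. By (K), a violation of \rp8 would give $\varphi_0\prec\varphi_1\prec\varphi_2\prec\varphi_0$.

\textit{From postulates to construction:} Repeat the proof of Theorem~\ref{main}, adding the instances of transitivity to the conditions and using the last sentence of Lemma~\ref{core}. \qed

\paragraph{Proof for Observation \ref{nofinite}.}
We hide a long cycle, a method also used for distance-based revision \cite{bennaim}. Take variables $p_0,\dots,p_{n-1}$, indexed modulo $n$, and consistent, pairwise incompatible sentences $\tau_0,\dots,\tau_{n-1}$ in other variables. Put $\rho_i=\tau_i\wedge\neg(p_i\wedge p_{i+1})$. Let the order $<_j$ begin with
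\[ \rho_0,\dots,\rho_{n-1},\ p_{j+1},p_{j+2},\dots,p_{j+n} \]
and continue with the other sentences in a fixed order that does not depend on $j$.

An input has \emph{type} $i$ if $\rho_i$ is the first of the $\rho$'s that it contains. On an input without a type, the greedy rule keeps all the $p$'s present, so all the orders give the same result. On an input of type $i$, it keeps $\rho_i$ and no other $\rho$. The only possible conflict among the $p$'s is then between $p_i$ and $p_{i+1}$. So all the orders $<_j$ with $j\neq i$ give the same result. In each case let $K\cro A$ be the closure of this common result.

Any $n-1$ inputs miss some type $j$, and on them $\cro$ agrees with the greedy operation of $<_j$. But $\cro$ rejects $p_{i+1}$ from the kernel $\{\rho_i,p_i,p_{i+1}\}$. An order for which $\cro$ was greedy would thus put $p_i$ before $p_{i+1}$ for all $i$ modulo $n$, which is impossible. \qed

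\paragraph{Proof for Observation \ref{ident}.}
\textit{1.} If one of $\varphi$ and $\psi$ implies the other, \bp1--\bp3 settle the comparison. Otherwise choose $\mathcal L_0$ to contain $\psi$ and to include an input from which $\varphi$ is rejected. Step~3 in the proof of Lemma~\ref{core} gives a kernel that contains both sentences and from which one of them is rejected. Now (K) settles the comparison.

\textit{2.} Necessity follows from (K). For sufficiency, choose $\lhd$ in Step~3 by ordering sets first by $\leq$, then by decreasing size, and then arbitrarily. Let $a<b$. In the first case of the definition, $a\prec b$ by the choice of $\lhd$. In the second, $a$ is not rejected from the kernel $T(a,b)$, so again $a\prec b$. Hence the conditions $\varphi\prec\psi$, for all $\varphi<\psi$, can be added in the compactness argument. \qed

\paragraph{Proof for Observation \ref{companion}.}
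Put $\varphi\leq\psi$ iff $\varphi\in K\cro'\{\varphi,\psi\}$. This relation is complete, and $\varphi\vdash\psi$ implies $\psi\leq\varphi$. By cautiousness, if $\varphi$ is accepted from $A$ and $\psi\in A$, then $\varphi\leq\psi$, and $\psi$ is accepted from $A$ iff $\psi\leq\varphi$. Hence if $\varphi\leq\psi\leq\chi$, the acceptance of any member of $\{\varphi,\psi,\chi\}$ implies that of $\varphi$, so $\varphi\leq\chi$. Thus $\leq$ is a ranking in which the accepted members of an input strictly precede the rejected ones.

Break its ties by any linear believability relation. The result $\preceq$ is again a linear believability relation. The restriction $\ast$ of $\cro'$ to consistent singletons is basic, by the hypotheses and reciprocity. Let $\cro$ be determined by $\preceq$ and $\ast$. If $A$ has a consistent member, the sentences that $\cro'$ accepts from $A$ are jointly consistent and come first. So the greedy rule keeps them all. \qed

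\paragraph{Proof for Theorem \ref{impossible}.}
Suppose that $\cro$ satisfies \rp1--\rp4, \rp6 and cumulativity for countable inputs. By Observation~\ref{derived} it satisfies maximality and preservation. We identify equivalent sentences. Every infinite Boolean algebra has an infinite set of pairwise disjoint non-zero elements. So there are consistent and pairwise incompatible sentences $\alpha_0,\alpha_1,\dots$ Let $\Omega$ be the countable set of their negations and their non-empty finite disjunctions. All inputs below are subsets of $\Omega$.

\medskip\noindent
\emph{Step 1. There is at most one $i$ such that $\neg\alpha_i$ is rejected from a subset of $\Omega$.}

Let $\neg\alpha_i$ be rejected from $A\subseteq\Omega$. Then $s(A)\vdash\alpha_i$ by maximality. Put $A'=A\cup(\Omega\cap\cn(\{\alpha_i\}))$. By cumulativity $K\cro A'=K\cro A$. A member of $\Omega\setminus A'$ is a disjunction $\delta$ of $\alpha$'s other than $\alpha_i$. It is equivalent to $(\delta\vee\alpha_i)\wedge\neg\alpha_i$, a conjunction of members of $A'$. By \rp4, $K\cro\Omega=K\cro A$, and so $\alpha_i\in K\cro\Omega$. By \rp2 this holds for at most one $i$.

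\medskip\noindent
\emph{Step 2. Construction of a sequence.}

Leave out the exceptional $\alpha_i$, if there is one, and divide the others into pairs. Their negations are accepted from every subset of $\Omega$ that contains them. We name the members of the $n$th pair $\beta_n$ and $\gamma_n$ by recursion on $n$. Put
\[ \kappa_n=\gamma_0\vee\dots\vee\gamma_{n-1},\qquad N_n=\{\neg\gamma_0,\dots,\neg\gamma_{n-1}\}, \]
with $\kappa_0=\bot$ and $N_0=\emptyset$. Let $\{\alpha,\alpha'\}$ be the $n$th pair, and let
\[ D_n=N_n\cup\{\kappa_n\vee\alpha,\ \kappa_n\vee\alpha'\}. \]
All of $N_n$ is accepted from $D_n$. By maximality and \rp2, exactly one of the two disjunctions is accepted. Choose the names so that the accepted one is $\kappa_n\vee\gamma_n=\kappa_{n+1}$, and put $\varphi_n=\kappa_n\vee\beta_n$. Thus $D_n=N_n\cup\{\varphi_n,\kappa_{n+1}\}$, and $\&s(D_n)$ is equivalent to $\gamma_n$. Let $N=\bigcup_nN_n$.

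\medskip\noindent
\emph{Step 3. $\beta_{n+1}\in K\cro(N\cup\{\varphi_n,\varphi_{n+1}\})$ for every $n$.}

Let $E_n=N_n\cup\{\varphi_n,\varphi_{n+1}\}$. Given $N_n$, the sentences $\varphi_n$ and $\varphi_{n+1}$ are equivalent to $\beta_n$ and $\gamma_n\vee\beta_{n+1}$ respectively. So exactly one of them is accepted from $E_n$.

Suppose that it is $\varphi_n$. Then $s(E_n)\vdash\beta_n$, and by cumulativity adding $\neg\beta_{n+1}$ does not change the outcome. By \rp4 we may then add $\kappa_{n+1}$, which is equivalent to $\varphi_{n+1}\wedge\neg\beta_{n+1}$. So the outcome of
\[ E_n\cup\{\neg\beta_{n+1},\kappa_{n+1}\}=D_n\cup\{\varphi_{n+1},\neg\beta_{n+1}\} \]
contains $\beta_n$. But the two sentences added to $D_n$ follow from $\gamma_n$, so by cumulativity the outcome contains $\gamma_n$. This contradicts \rp2.

Hence $\varphi_{n+1}$ is accepted from $E_n$. By preservation, $\&s(E_n\cup\{\neg\gamma_n\})$ is equivalent to $\beta_{n+1}$. All of $N$ follows from $\beta_{n+1}$, so cumulativity gives the claim.

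\medskip\noindent
\emph{Step 4. The contradiction.}

Let $A=N\cup\{\varphi_n\mid n\geq0\}$. All of $N$ is accepted, and given $N$ each $\varphi_n$ is equivalent to $\beta_n$. By maximality and \rp2, $s(A)=N\cup\{\varphi_n\}$ for some $n$. By \rp3, $K\cro(N\cup\{\varphi_n,\varphi_{n+1}\})=K\cro A$, which contains $\beta_n$. By Step~3 it also contains $\beta_{n+1}$, contrary to \rp2.

The last sentence of the theorem follows from the second item of Observation~\ref{derived}. \qed

\paragraph{Proof for Observation \ref{tight}.}
\textit{Without \rp3:} Let $K\cro A$ be $\cn(A)$ if $A$ is consistent and $\cn(\emptyset)$ otherwise. Only \rp5 needs comment. If $A$ and $B$ are consistent and have the same outcome, then $\cn(A\cup B)=\cn(A)$. If one of them is inconsistent, then so is $A\cup B$, and all three outcomes are $\cn(\emptyset)$.

\textit{Without \rp4:} Well-order $\mathcal L$. By transfinite recursion and compactness, each $A$ has exactly one stable subset $S$ for this order. Put $K\cro A=\cn(S)$. The other postulates are verified as in the proof of Theorem~\ref{main}.

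\textit{Without \rp5:} Enumerate the maximal consistent subsets of $\mathcal L$ as $(M_\xi)_{\xi<\lambda}$. Given $A$, put $S_0=\emptyset$ and take unions at limits. Let $S_{\xi+1}$ be $A\cap M_\xi$ if $S_\xi\subseteq M_\xi$, and $S_\xi$ otherwise. The stages increase, and $S=S_\lambda$ is consistent by compactness. Put $K\cro A=\cn(S)$. If $\varphi\in A$ and $S\cup\{\varphi\}\subseteq M_\xi$, then $\varphi\in S_{\xi+1}$. So $S$ is a maximal consistent subset of $A$, which gives $s(A)=S$, \rp6 and \rp7. If $S\subseteq B\subseteq A$, then by induction $A$ and $B$ have the same stages, which gives \rp3. If $B$ is as in \rp4, then $\cn(A\cap M_\xi)=\cn(B\cap M_\xi)$ for all $\xi$. By induction, corresponding stages have the same consequences, which gives \rp4.

\textit{Without \rp6:} Put $K\cro A=K$ for all $A$. \qed

\end{document}
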